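# A Short Proof That Partial Cholesky Directions Are Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linesearch modified Newton method needs a descent direction and a direction of negative curvature that are *sufficient* in the sense of Moré and Sorensen. Forsgren, Gill and Murray showed that a partial Cholesky factorization with a fixed pivot tolerance supplies such directions. Their theorem assumes that the objective is twice continuously differentiable, that the iterates stay in a compact set, and that the modified block-diagonal factors have eigenvalues in a fixed compact interval of positive numbers.

We give a short, self-contained proof under the same hypotheses. It uses the pivot test twice. The accepted pivots give a triangular factor with bounded elements and determinant $\pm1$, and hence with a bounded inverse. The rejected pivot forces the remaining Schur complement to vanish when the computed curvature does.

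**Keywords:** Modified Newton method, partial Cholesky factorization, negative curvature, sufficient directions

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable, with gradient $g_k$ and Hessian $H_k$ at the iterate $x_k$. When $H_k$ is indefinite, Newton's method for minimizing $f$ must be modified. One remedy is to search along a path built from a descent direction $s_k$ and a direction of negative curvature $d_k$. These directions are called *sufficient* if $\{s_k\}$ and $\{d_k\}$ are bounded and

$$g_k^Ts_k\to0\quad\Rightarrow\quad g_k\to0\ \text{ and }\ s_k\to0, \tag{1.1a}$$

$$d_k^TH_kd_k\to0\quad\Rightarrow\quad \min\{\lambda_{\min}(H_k),0\}\to0\ \text{ and }\ d_k\to0. \tag{1.1b}$$

These conditions come from Moré and Sorensen [MS79], who use them, with a compact level set and an appropriate linesearch, to establish the second-order necessary conditions at limit points.

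Moré and Sorensen obtain their directions from the Bunch–Parlett factorization, which uses complete pivoting. Forsgren, Gill and Murray [FGM93] showed that a cheaper partial Cholesky factorization is enough. Their proof is the only one of which we are aware. It passes through four lemmas, which involve a comparison of the eigenvalues of the Hessian and its Schur complement, Higham's estimates for triangular factors [Hig90], Gershgorin's theorem, and two-sided bounds on $d_k^Td_k$ in terms of $\lambda_{\min}(H_k)$. Later work, such as that of Gill, Kungurtsev and Robinson [GKR12], quotes the resulting curvature bound.

Our purpose is to prove the main result of [FGM93], their Theorem 3.1, without this machinery. We do not compare $d_k$ with the least eigenvalue at all. Instead, we bound each of them by the largest magnitude $\rho_k$ in the Schur complement, and show that $\rho_k$ is bounded and tends to zero with $d_k^TH_kd_k$. A determinant provides all that is needed about the inverse of the triangular factor.

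The algorithm and the theorem belong to [FGM93], as does the short calculation in Lemma 2.2 below. The idea of transferring properties from a block-diagonal factor through a well-conditioned triangular factor appears in [MS79] and in the work of Cheng and Higham [CH98]. The determinant argument is standard linear algebra. Our contribution is the observation that these ingredients alone prove the theorem.

Throughout, $n$ is fixed, arithmetic is exact, $\|\cdot\|$ is the two-norm, and $e_j$ is column $j$ of the identity. The index $k$ is omitted in Section 2. We use the bound $\|A\|\le m\max_{i,j}|a_{ij}|$ for an $m\times m$ matrix $A$, which follows from comparison with the Frobenius norm.

## 2. The partial Cholesky factorization

Fix a tolerance $\nu\in(0,1)$. Algorithm 2.1 of [FGM93] starts from the symmetric matrix $S=H$ and repeats the following step. A largest diagonal element $a$ of $S$ is brought to the leading position by a symmetric interchange, so that

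$$S=\begin{pmatrix}a&w^T\\ w&C\end{pmatrix}.$$

The pivot $a$ is accepted if

$$a>0\quad\text{and}\quad a\ge\nu|w_i|\ \text{ for all } i. \tag{2.1}$$

In that case the multipliers $w/a$ are stored and $S$ is replaced by $C-ww^T/a$. The process ends when a pivot is rejected or $S$ is empty.

If $n_1$ pivots are accepted and $n_2=n-n_1$, the result is

$$H=LBL^T,\qquad L=P\begin{pmatrix}L_{11}&0\\ L_{21}&I\end{pmatrix},\qquad B=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix}. \tag{2.2}$$

Here $P$ is a permutation matrix, and $P^TL$ is unit lower triangular with the multipliers below the diagonal of its first $n_1$ columns. The diagonal matrix $B_1$ holds the accepted pivots, and $B_2$ is the final $S$, of order $n_2$. The elements of $B$ are denoted by $b_{ij}$.

The first lemma records what the accepted pivots give.

**Lemma 2.1.** *The factor $L$ in (2.2) satisfies $\|L\|\le\kappa$ and $\|L^{-1}\|\le\kappa$, where $\kappa=(n/\nu)^n$.*

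**Proof.** By (2.1), no element of $L$ exceeds $1/\nu$ in magnitude, so every singular value of $L$ is at most $n/\nu$. The product of the singular values is $|\det L|=1$, so the least of them is at least $(\nu/n)^{n-1}$. ∎

### 2.1. The descent direction

Given a symmetric positive-definite matrix $\bar B$, the direction $s$ is defined by

$$L\bar BL^Ts=-g. \tag{2.3}$$

In practice $\bar B$ is a modification of $B$, but only bounds on its eigenvalues will matter.

### 2.2. The direction of negative curvature

Let $\rho$ be the largest magnitude of an element of $B_2$, with $\rho=0$ if $B_2$ is empty. If $\rho=0$, set $d=0$. Otherwise, choose any $q,r>n_1$ with $|b_{qr}|=\rho$, and define $d$ by

$$L^Td=\sqrt{\rho}\,v,\qquad v=\begin{cases}e_q&\text{if } q=r,\\[2pt] \big(e_q-\operatorname{sgn}(b_{qr})e_r\big)/\sqrt2&\text{if } q\ne r.\end{cases} \tag{2.4}$$

Note that $\|v\|=1$. The sign of $d$ may be reversed to make $g^Td\le0$, which affects nothing below.

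The second lemma records what the rejected pivot gives.

**Lemma 2.2.** *The direction $d$ satisfies $d^THd\le-(1-\nu)\rho^2$.*

**Proof.** We may assume that $\rho>0$. The largest diagonal of $B_2$ failed the test (2.1), so $b_{ii}\le\nu\rho$ for all $i>n_1$. If $q=r$, this forces $v^TBv=b_{qq}=-\rho$. If $q\neq r$, then $v^TBv=\frac12(b_{qq}+b_{rr})-\rho\le-(1-\nu)\rho$. In both cases the result follows from $d^THd=\rho\,v^TBv$. ∎

## 3. Theoretical results

We can now prove Theorem 3.1 of [FGM93].

**Theorem 3.1.** *Suppose that $f:\mathbb{R}^n\to\mathbb{R}$ is twice continuously differentiable and that $\{x_k\}$ lies in a compact set. Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, and let $H_k=L_kB_kL_k^T$ be the factorization (2.2) for a fixed $\nu\in(0,1)$. Let each $\bar B_k$ be symmetric with eigenvalues in a fixed interval $[c_1,c_2]$, where $0<c_1<c_2$. Then the directions $s_k$ and $d_k$ given by (2.3) and (2.4) form bounded sequences and satisfy (1.1a) and (1.1b).*

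**Proof.** The sequences $\{g_k\}$ and $\{H_k\}$ are bounded by continuity, $\{\bar B_k\}$ and $\{\bar B_k^{-1}\}$ by hypothesis, and $\{L_k\}$ and $\{L_k^{-1}\}$ by Lemma 2.1. Hence

$$s_k=-L_k^{-T}\bar B_k^{-1}L_k^{-1}g_k\qquad\text{and}\qquad B_k=L_k^{-1}H_kL_k^{-T}$$

are bounded. It follows that $\rho_k$ is bounded, and so is $d_k$, because $\|d_k\|\le\kappa\sqrt{\rho_k}$.

Suppose that $g_k^Ts_k\to0$, and put $u_k=L_k^Ts_k$. Since $-g_k^Ts_k=u_k^T\bar B_ku_k\ge c_1\|u_k\|^2$, we have $u_k\to0$. Therefore $s_k=L_k^{-T}u_k\to0$ and $g_k=-L_k\bar B_ku_k\to0$.

Suppose that $d_k^TH_kd_k\to0$. Lemma 2.2 gives $\rho_k\to0$, and so $d_k\to0$. The first diagonal block of $B_k$ is positive definite and the second has norm at most $n\rho_k$. Thus every unit vector $y$ satisfies

$$y^TH_ky=(L_k^Ty)^TB_k(L_k^Ty)\ge-n\rho_k\|L_k^Ty\|^2\ge-n\kappa^2\rho_k,$$

and $\min\{\lambda_{\min}(H_k),0\}\to0$. ∎

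## 4. Discussion

Two steps account for most of the saving over [FGM93]. First, Lemma 2.1 replaces Higham's estimates. Those estimates depend on the order of the pivots, whereas the determinant does not. Second, the boundedness of $\rho_k$ is read directly from $B_k=L_k^{-1}H_kL_k^{-T}$. In [FGM93] it is extracted from the Rayleigh quotient of $d_k$. Once that detour is removed, no lower bound on $\|d_k\|$ and no comparison of $\lambda_{\min}(B_2)$ with $\lambda_{\min}(H)$ is required.

The proof uses only two properties of the pivot rule: accepted pivots satisfy (2.1), and $b_{ii}\le\nu\rho$ for all $i>n_1$ on termination. Theorem 3.1 therefore holds for every rule with these properties. For example, one may pivot on *any* diagonal that passes (2.1), perhaps chosen to preserve sparsity, and stop when none does. The stricter acceptance tests suggested in [FGM93, Section 4] are covered as well.

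The constant $\kappa$ is crude. This costs nothing in Theorem 3.1, whose statement involves no rates. The sharper curvature estimates of [FGM93] are a separate matter, and Appendix A shows how to recover them.

## 5. Summary

Under the hypotheses of Theorem 3.1, sufficiency of the partial Cholesky directions follows from the two outcomes of the pivot test. Acceptance makes $L$ a change of variables that is bounded in both directions. Rejection makes the curvature along $d$ control every element of the unfactorized block.

## A. Explicit curvature bounds

This appendix is not used in the proof of Theorem 3.1. It derives the bounds of [FGM93, Lemma 2.4], with the same constants, by following the argument given there and replacing the appeal to [Hig90] by the underlying back substitution. Here the choice of a largest diagonal as pivot is needed.

**Lemma A.1.** *Let $H$ be factorized as in Section 2, and put $\lambda=\lambda_{\min}(H)$ and $\tau=1+2(4^{n_1}-1)/(3\nu^2)$. If $\lambda\ge0$, then $d=0$. If $\lambda<0$, then $n_2\geq 1$ and*

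$$-\frac{\lambda}{n_2}\le d^Td\le-\frac{\tau^2\lambda}{1-\nu},\qquad \frac{d^THd}{d^Td}\le\frac{(1-\nu)\lambda}{n_2\tau}.$$

**Proof.** If $\lambda\ge0$, Lemma 2.2 gives $\rho=0$, so $d=0$. Let $\lambda<0$, so that $B_2$ is not empty. For a unit vector $y$, the last $n_2$ components of $L^Ty$ are those of $P^Ty$. Hence $y^THy\ge-\|B_2\|\ge-n_2\rho$, and $\rho\ge-\lambda/n_2>0$.

Let $l_{ij}$ denote the elements of $P^TL$, and suppose that $j<i\le n_1$. Before step $j$, the diagonal element that will become the pivot $b_{ii}$ is at most $b_{jj}$. Step $j$ lowers it by $l_{ij}^2b_{jj}$, and later steps do not raise it. Thus $0<b_{ii}\le(1-l_{ij}^2)b_{jj}$, which gives $|l_{ij}|<1$.

The vector $z=P^Td/\sqrt\rho$ solves $(P^TL)^Tz=v$. Its last $n_2$ components are those of $v$, so they have two-norm one and one-norm at most $\sqrt2$. For $j\le n_1$, back substitution gives

$$|z_j|\le\frac{\sqrt2}{\nu}+\sum_{j<i\le n_1}|z_i|,$$

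and hence $|z_j|\le2^{n_1-j}\sqrt2/\nu$ by downward induction. Summing squares, we obtain $\rho\le d^Td\le\tau\rho$. Lemma 2.2 now yields

$$\lambda\le\frac{d^THd}{d^Td}\le-\frac{(1-\nu)\rho}{\tau}.$$

Consequently $-\lambda/n_2\le\rho\le-\tau\lambda/(1-\nu)$, and substitution of these bounds on $\rho$ gives the stated inequalities. ∎

## References

[CH98] S. H. Cheng and N. J. Higham. A modified Cholesky algorithm based on a symmetric indefinite factorization. *SIAM J. on Matrix Analysis and Applications*, 19, 1097–1110, 1998.

[FGM93] A. Forsgren, P. E. Gill, and W. Murray. Computing modified Newton directions using a partial Cholesky factorization. Report SOL 93-1, Department of Operations Research, Stanford University, 1993. Published in *SIAM J. on Scientific Computing*, 16, 139–150, 1995. Our numbered citations refer to the report.

[GKR12] P. E. Gill, V. Kungurtsev, and D. P. Robinson. Direction of negative curvature for regularized SQP. Preprint arXiv:1205.2304, 2012.

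[Hig90] N. J. Higham. Analysis of the Cholesky decomposition of a semi-definite matrix. In M. G. Cox and S. Hammarling, editors, *Reliable Numerical Computation*, pages 161–185. Oxford University Press, 1990.

[MS79] J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Mathematical Programming*, 16, 1–20, 1979.
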